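# Information Rates of Gaussian Process Regression for Noise-Free Ordinal Data: Fixed versus Estimated Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal response can be modeled by cutting a latent Gaussian process at several thresholds. We ask how fast this model learns, and whether estimating the thresholds changes the rate. We consider three or more noise-free categories with smooth boundaries, $Q\ge2$ random covariates, a fixed Matérn-type kernel of smoothness $\nu$, and exact inference. When $2\nu+Q>3$ and the model has no jitter, the expected Kullback–Leibler divergence after $n$ observations has exact order $n^{\gamma_1}$ for every fixed choice of thresholds, including the true ones. It has the strictly smaller exact order $n^{\gamma_0}$ when the thresholds maximize the marginal likelihood. Here

$$\frac1{\gamma_1}=1+\frac{\nu}{Q-1}+\frac1{2\nu+Q-1},\qquad \frac1{\gamma_0}=1+\frac{\nu}{Q-1}+\frac12 .$$

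As $Q$ grows, $\gamma_1$ tends to one while $\gamma_0$ stays below $2/3$. The estimated thresholds achieve this gain by diverging: each gap between them has order $n^{\gamma_0/2}$. We also determine the predictive error and the effect of jitter. When $2\nu+Q\le3$, estimation leaves the order unchanged in the model without jitter.

## 1 Introduction

An ordinal response with $r$ categories can be related to a $Q$-dimensional covariate $x$ through

$$z=j\quad\text{if}\quad b_j<\tau(x)+\sigma e\le b_{j+1},\qquad j=0,\dots,r-1. \tag{1}$$

Here $\tau$ is a Gaussian process, $e$ is standard normal, and $-\infty=b_0<b_1<\dots<b_r=\infty$ are thresholds (see e.g. Chu and Ghahramani, 2005).

Wang and Shi (2014) motivated their generalized Gaussian process functional regression model with data of this kind. They reconstructed the three phases of a paraplegic patient's standing-up movement from eight measured forces and torques. Their ordinal model has $\sigma=0$ apart from a small numerical jitter, and its thresholds are estimated by empirical Bayes. Their consistency theory, however, concerns exponential families with a smooth log-likelihood and hyper-parameter estimates that converge. It does not cover this model.

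This paper determines the information rate of (1) when the category is a fixed function of the covariates. One might expect that estimating finitely many thresholds could at best match knowing them. For $r\ge3$, smooth boundaries, a Matérn-type kernel with $2\nu+Q>3$, and $\sigma=0$, we show that:

1. estimated thresholds beat every fixed choice by a power of $n$, both in divergence and in predictive error;
2. the estimates diverge at an explicit polynomial rate;
3. the lower bounds hold for every measurable assignment of categories in which each has positive probability.

The cause is the middle category. To place a boundary accurately, the latent process must cross the threshold steeply. In a middle category it is confined to a bounded interval, so it must flatten out again soon after the crossing. This is expensive under a smooth prior. Moving the thresholds apart removes the constraint.

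Section 2 defines the model, the estimator and the prediction. Section 3 reviews earlier work and states the results. Section 4 evaluates the exponents, and Section 5 discusses the scope. All proofs are in the appendices.

## 2 Gaussian process regression model for ordinal data

### 2.1 The Model

Let $\mathcal X=[0,1]^Q$, with $Q\ge2$, and let $r\ge3$. As in Section 3 of Wang and Shi (2014), we consider one curve with independently drawn covariates. The data are $x_i$ and $z_i=z_0(x_i)$, $i=1,\dots,n$.

They are analyzed with (1), where $\tau\sim GP(0,k)$, the errors $e_i$ are independent, and the jitter $\sigma\in[0,1]$ is specified by the user and may depend on $n$. We use the following conditions.

**(C1)** The $x_i$ are independent with law $\mathcal U$, whose density on $\mathcal X$ is bounded above and away from zero.

**(C2)** The reproducing kernel Hilbert space of $k$ is the Sobolev space $H^s(\mathcal X)$, with equivalent norm $\|\cdot\|_k$. Here $s=\nu+Q/2$ and $\nu>0$.

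**(C3)** The function $z_0:\mathcal X\to\{0,\dots,r-1\}$ is Borel, and every category has positive measure.

**(C4)** The function $z_0$ is obtained by thresholding a function $\tau_0$ of class $C^{\lceil s\rceil}$ on a neighbourhood of $\mathcal X$. The gradient of $\tau_0$ is nonzero wherever $\tau_0$ equals a threshold.

Condition (C2) holds for Matérn kernels with fixed positive length-scales, with or without an added linear term.

For $b=(b_1,\dots,b_{r-1})$, let $p_b(j\mid y)=P(b_j<y+\sigma e\le b_{j+1})$. The likelihood of a latent function $f$, the marginal likelihood and the divergence are

$$\Lambda_b(f)=\prod_{i=1}^n p_b(z_i\mid f(x_i)),\qquad p_n(b)=E_\tau\Lambda_b(\tau),\qquad D_n(b)=-\log p_n(b).$$

Given the covariates, the true law of the responses is a point mass. Hence $D_n(b)$ is the Kullback–Leibler divergence from that law to the Bayesian predictive law. Information consistency means $ED_n/n\to0$.

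### 2.2 Empirical Bayesian Learning

Let $\mathcal B$ be a Borel set of threshold vectors containing a ray $\{\lambda b:\lambda\ge1\}$. An empirical Bayes estimator is a measurable $\hat b\in\mathcal B$ with

$$p_n(\hat b)\ge\tfrac12\sup_{b'\in\mathcal B}p_n(b'). \tag{2}$$

The set $\mathcal B$ may consist of all threshold vectors. When $\sigma=0$, the kernel $vk$ with thresholds $b$ gives the same model as the kernel $k$ with thresholds $b/\sqrt v$. Thus (2) also covers estimation of the prior variance $v$ with the thresholds held fixed.

### 2.3 Prediction

With latent function $f$, the model produces a wrong category at a new covariate with probability

$$L_b(f)=\int\{1-p_b(z_0(x)\mid f(x))\}\,\mathcal U(dx).$$

The *predictive error* $\bar L_n(b)$ is the posterior mean of $L_b(\tau)$. It is the average mass that the predictive distribution puts on wrong categories. Predicting the most probable category gives an error rate of at most $2\bar L_n(b)$.

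## 3 Consistency

Seeger et al. (2008) bounded the divergence of Gaussian process prediction by a squared norm plus a log-determinant. Wang and Shi (2014) gave a version for exponential families. Van der Vaart and van Zanten (2008, 2011) obtained rates for noisy responses from small ball probabilities, and Castillo (2008) obtained lower bounds. Afkham et al. (2023) proved posterior convergence for smoothed level set priors in noisy inverse problems.

For noise-free binary labels, Valle-Pérez and Louis (2020) related the marginal likelihood to generalization and studied its power-law behaviour empirically. Closest to our results is the heuristic argument of Paccolat et al. (2021) for binary support vector machines. For $0<\nu<1$ it predicts a test error with exponent $(Q-1+2\nu)/(3Q-3+2\nu)$, which is our $1-\gamma_0$. That exponent, and the observation that it stays positive in high dimension, are due to them. We know of no earlier appearance of $\gamma_1$ or of the gap between fixed and estimated ordinal thresholds.

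Define

$$\frac1{\gamma_1}=1+\frac\nu{Q-1}+\frac1{2s-1},\qquad \frac1{\gamma_0}=\frac32+\frac\nu{Q-1},\qquad a=\frac{2s-3}{2s-1}.$$

Then $\gamma_0<\gamma_1$ exactly when $s>3/2$, that is, when $2\nu+Q>3$.

We write $\asymp$ for bounds in both directions, up to constants, for all large $n$. The constants may depend on $Q,k,\mathcal U,z_0$ and $b$, but not on $n,\lambda$ or $\sigma$. We write $Y_n\asymp_Py_n$ if $Y_n/y_n$ and $y_n/Y_n$ are both bounded in probability.

**Theorem 1.** *Assume (C1)–(C4) and $s>3/2$, and fix a threshold vector $b$. Uniformly over $\lambda\ge1$ and $0\le\sigma\le\min(1,\lambda/\log n)$,*

$$ED_n(\lambda b)\asymp\lambda^2+(n\lambda^{-a})^{\gamma_1}+(n\sigma\lambda^{-a})^{1-1/(2s)}. \tag{3}$$

*For $\sigma=0$ and every fixed $b$, we have $ED_n(b)\asymp n^{\gamma_1}$ and $\bar L_n(b)\asymp_P n^{\gamma_1-1}$.*

**Theorem 2.** *Assume (C1)–(C4), $s>3/2$ and $\sigma\in[0,1]$. Put $R_n=n^{\gamma_0}+(n\sigma)^{2/3}$. Every estimator (2) satisfies*

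$$ED_n(\hat b)\asymp R_n,\qquad \bar L_n(\hat b)\asymp_P R_n/n,\qquad \hat b_{j+1}-\hat b_j\asymp_P R_n^{1/2}\quad(1\le j\le r-2).$$

**Theorem 3.** *Assume (C1)–(C4), $\sigma=0$ and $s\le3/2$, so that $Q=2$ and $\nu\le1/2$. For every fixed $b$ and every estimator (2),*

$$ED_n(b)\asymp ED_n(\hat b)\asymp\begin{cases}n^{1/2},&\nu<1/2,\\ n^{1/2}(\log n)^{-1/4},&\nu=1/2.\end{cases}$$

The proofs are completed in Appendix D. In all three theorems, the lower bounds on the divergence use only (C1)–(C3).

**Remark 1.** The exponents have an informal explanation when $\sigma=0$. At a cost $N$ in log prior probability, the process can be pinned on $N$ cells along a boundary. This leaves fluctuations of height $N^{-\nu/(Q-1)}$. If the slope across the boundary is $A$, about $nN^{-\nu/(Q-1)}/A$ observations remain in doubt, and the rate follows by equating this number with $N$. An unconstrained function can have slope $N^{1/2}$ at cost $N$. A function that is bounded on one side of the boundary can only have slope $N^{1/(2s-1)}$.

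**Remark 2.** Suppose that $s>3/2$, $\sigma=0$, and the prior variance is estimated with the thresholds fixed. Theorem 2 gives $\hat v\asymp_Pn^{-\gamma_0}$. The estimate collapses to zero, and it attains a rate that no fixed positive variance attains.

**Remark 3.** Like Wang and Shi, we insert the estimate into the marginal likelihood. The gain does not rely on using the data twice. By (3), a prior that puts mass $2^{-i-1}$ on the thresholds $2^ib$, $i\ge0$, also has expected divergence $O(R_n)$.

**Remark 4.** The log-determinant bound cannot be extended to (1) with fixed thresholds and $\sigma=0$. Let $C_{nn}$ be the covariance matrix at the observed covariates. The eigenvalues of $k$ satisfy $\varrho_j=O(j^{-2s/Q})$, so for fixed $\kappa>0$,

$$E\log|I+\kappa C_{nn}|\le\sum_j\log(1+n\kappa\varrho_j)=O(n^{Q/(2s)});$$

see Seeger et al. (2008) for the inequality. For $Q=4$ and $\nu=3/2$ this is $O(n^{4/7})$. The divergence has order $n^{3/5}$, although $\|\tau_0\|_k<\infty$.

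## 4 Numerical examples

The table evaluates the exponents for $\sigma=0$. The third row combines the eight covariates of the paraplegia example with the Matérn kernel used in the simulations of Wang and Shi. In that row, estimating the thresholds improves the predictive error from order $n^{-11/46}$ to order $n^{-5/12}$.

| $Q$ | $\nu$ | Fixed thresholds, $\gamma_1$ | Estimated thresholds, $\gamma_0$ | Log-determinant, $Q/(2s)$ |
|---|---|---|---|---|
| 2 | 3/2 | 0.364 | 0.333 | 0.400 |
| 4 | 3/2 | 0.600 | 0.500 | 0.571 |
| 8 | 3/2 | 0.761 | 0.583 | 0.727 |
| 8 | 5/2 | 0.694 | 0.538 | 0.615 |
| $\to\infty$ | fixed | 1 | 2/3 | 1 |

The last row concerns exponents only, since the constants depend on $Q$.

## 5 Discussion

Under (C1)–(C4) and without jitter, estimating the thresholds improves the information rate if and only if $2\nu+Q>3$. In that range, widening thresholds or a shrinking prior variance are the expected behaviour of the fit. Thresholds carried over from a fixed training set of other curves count as fixed, and give the slower rate.

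The results concern exact inference with zero prior mean, fixed length-scales and deterministic categories. Estimated length-scales, squared exponential kernels, a single covariate and the Laplace approximation are not covered.

## Appendix A. Notation and Gaussian inequalities

Put $d=Q-1$ and $q=\lceil s\rceil$. Positive constants $c,C$ may change from line to line. Suprema over thresholds are universally measurable, which suffices below.

For a finitely supported signed measure $\pi$ on $\mathcal X$, (C2) and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\pi(\tau)=\sup_{\|f\|_k\le1}\pi(f)^2\le C\int_{\mathbb R^Q}|\hat\pi(\xi)|^2(1+|\xi|^2)^{-s}d\xi. \tag{4}$$

In particular $\tau$ has a continuous version. We use three standard inequalities (Šidák, 1967; Ledoux, 1996; Li and Shao, 2001).

**(G1)** For countably many centred jointly Gaussian variables, $P(|\xi_i|\le t_i\ \forall i)\ge\prod_iP(|\xi_i|\le t_i)$.

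**(G2)** For a symmetric Borel set $V\subset C(\mathcal X)$, $P(\tau-g\in V)\ge e^{-\|g\|_k^2/2}P(\tau\in V)$.

**(G3)** For a continuous seminorm $T$ and $y>0$, $P(T(\tau)\ge ET(\tau)+y)\le e^{-y^2/(2T_*^2)}$, where $T_*=\sup_{\|f\|_k\le1}T(f)$.

Let $\Psi(y)=-\log P(|e|<y)$. This function is decreasing. It is $O(\log(1/y))$ at zero and $O(e^{-y^2/2})$ at infinity.

For a large real number $N$, set $\ell=N^{-1/d}$ and $\delta=\ell^\nu+\sigma$.

*Scales for $s>3/2$.* Define

$$w=(\lambda^2/N)^{1/(2s-1)},\qquad A=\lambda/w=\lambda^aN^{1/(2s-1)},\qquad \varepsilon(N,\lambda)=\delta/A.$$

If $1\le\lambda\le\sqrt N$, then

$$w\le1,\qquad A^2w^{3-2s}=N,\qquad A\ge N^{1/(2s-1)}\ge\max(1,\ell^{\nu-1}). \tag{5}$$

The last inequality uses $(1-\nu)(2\nu+d)\le d$, which holds because $2\nu+d=2s-1>2$.

Let $N_n(\lambda)$ solve $N=n\varepsilon(N,\lambda)$. It decreases in $\lambda$, and

$$N_n(\lambda)\asymp(n\lambda^{-a})^{\gamma_1}+(n\sigma\lambda^{-a})^{1-1/(2s)}. \tag{6}$$

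Let $\lambda_n$ solve $N_n(\lambda)=\lambda^2$, that is, $\lambda^3=n(\lambda^{-2\nu/d}+\sigma)$. Then $\lambda_n^2\asymp R_n$.

*Scales for $s\le3/2$.* Here we always take $\sigma=0$ and $\lambda=1$. Put $\varepsilon(N,1)=N^{-1}$ if $\nu<1/2$, and $\varepsilon(N,1)=N^{-1}(\log N)^{-1/2}$ if $\nu=1/2$. The solution $N_n(1)$ of $N=n\varepsilon(N,1)$ has the order stated in Theorem 3.

## Appendix B. Upper bound on the divergence

The first lemma adapts the usual chaining proof of small ball bounds (see Ledoux, 1996) to margins that vary from point to point. Put $\omega(y)=\log(1+y^{(Q+1)/\nu})$.

**Lemma 1.** *Assume (C2), and fix points $x_i\in\mathcal X$ and numbers $m_i>0$, $i\le n$. For a dyadic cube $I$ of side $\rho_I$ containing some $x_i$, let $m_I=\min_{x_i\in I}m_i$. Summing over these cubes,*

$$-\log P(|\tau(x_i)|<m_i\ \forall i)\le C\sum_I\omega(\rho_I^\nu/m_I).$$

*Proof.* Let $P_I$ be interpolation by polynomials of degree $q$ in each variable on the equispaced grid of $\bar I$. For $x\in\bar I$, the functional $f\mapsto f(x)-P_If(x)$ has bounded total variation and annihilates polynomials of degree $q$. Its Fourier transform is therefore at most $C\min\{1,(\rho_I|\xi|)^{q+1}\}$. By (4), its variance is at most $C\rho_I^{2\nu}$.

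Put $Y_I=P_I\tau-P_{I'}\tau$, where $I'$ is the parent of $I$, and put $Y_{\mathcal X}=P_{\mathcal X}\tau$. Then $\tau(x_i)=\sum_{I\ni x_i}Y_I(x_i)$ almost surely. The $(q+1)^Q$ grid values of $Y_I$ have standard deviation at most $C\rho_I^\nu$. Moreover, $\sup_I|Y_I|$ is at most $C$ times their largest modulus.

Require all these grid values to be bounded in modulus by

$$t_I=c\min\{m_I^{3/2}\rho_I^{-\nu/2},\ m_I^{1/2}\rho_I^{\nu/2}\}.$$

Since $m_I\le m_i$ when $x_i\in I$, summing two geometric series gives $\sum_{I\ni x_i}t_I\le Ccm_i$. For small $c$, the requirements thus imply $|\tau(x_i)|<m_i$ for all $i$.

By (G1), a cube with $y=m_I/\rho_I^\nu$ contributes at most $C\Psi(c\min\{y^{3/2},y^{1/2}\})\le C\omega(1/y)$ to the negative log probability. ∎

Assume (C4) for the rest of this appendix, and fix $b$. After composing $\tau_0$ with an increasing diffeomorphism of $\mathbb R$, we may suppose that its thresholds are $b$.

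Put $t(x)=\min_j|\tau_0(x)-b_j|$ and $t_i=t(x_i)$. The function $t$ is bounded and Lipschitz. The implicit function theorem gives the first of the following bounds, and the second follows from it:

$$|\{t\le y\}|\le Cy,\qquad \#\{I:\rho_I=\rho,\ \inf_It\le y\}\le C(y+\rho)\rho^{-Q}. \tag{7}$$

**Lemma 2.** *Suppose $0<h\le\ell$ and $nh\le N$. Let $m(t)=\min(1,t/h)(t+\ell)^\nu$. For each fixed $c_0>0$,*

$$E\big[-\log P_\tau(|\tau(x_i)|<c_0m(t_i)\ \forall i)\big]\le CN.$$

*Proof.* Apply Lemma 1. With $u_I=\min_{x_i\in I}\min(1,t_i/h)$, we have $m_I\ge c_0u_I(\inf_It+\ell)^\nu$. We split the cubes into three groups.

*Cubes with $u_I=1$.* At side $\rho$, divide the range of $\inf_It$ into $[0,\max(\rho,\ell)]$ and successive dyadic intervals. By (7), the contribution is at most $C\rho^{-d}\{1+\log(\rho/\ell)\}$ if $\rho>\ell$, and at most $C\rho\ell^{-Q}$ if $\rho\le\ell$. The sum over dyadic $\rho$ is at most $C\ell^{-d}=CN$.

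*Cubes with $u_I<1$ and $\rho_I\le\ell$.* Charge each cube to a point attaining $u_I$. A point with $t_i<h$ receives at most $C\{1+\log(h/t_i)\}^2$ in total. By (7), the expected sum is at most $Cnh\le CN$.

*Cubes with $u_I<1$ and $\rho_I=\rho>\ell$.* Each contributes at most $C\{1+\log(\rho/\ell)+\log(1/u_I)\}$. For $y\ge0$, (7) gives

$$E\,\#\{I:\rho_I=\rho,\ u_I<e^{-y}\}\le C\min(\rho^{-d},Ne^{-y}).$$

Integrating in $y$ bounds the expected contribution at this level by $C\rho^{-d}\{1+\log(\rho/\ell)\}$. These bounds again sum to at most $CN$. ∎

**Lemma 3.** *Under the conditions of Theorem 1, or of Theorem 3 with $\lambda=1$, we have $ED_n(\lambda b)\le C\{\lambda^2+N_n(\lambda)\}$.*

*Proof.* *Step 1: a steep centring function.* Choose $\zeta\in C_c^\infty(\mathbb R^Q)$ equal to one on $\mathcal X$ and supported in a small neighbourhood of it. Choose $t_0\in(0,1)$, less than a quarter of every gap of $b$, such that $\nabla\tau_0\ne0$ on $\operatorname{supp}\zeta\cap\{t\le t_0\}$.

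Let $\psi$ be smooth and even, with $0\le\psi\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. For a smooth, odd, nondecreasing $G$ with $|G|\le\lambda t_0$, set

$$g=\lambda\zeta\tau_0+\zeta\sum_{j=1}^{r-1}\psi\{(\tau_0-b_j)/t_0\}\,G(\tau_0-b_j).$$

Thresholding $g$ at $\lambda b$ gives $z_0$. The distance $M(x)$ from $g(x)$ to these thresholds satisfies

$$M(x)\ge\min\{G(t(x)),\lambda t_0/2\}.$$

By the chain rule and the coarea formula, the linear map from $G'$ to the second term of $g$ is bounded from $L^2(\mathbb R)$ to $H^1(\mathbb R^Q)$. It is also bounded from $H^{q-1}(\mathbb R)$ to $H^q(\mathbb R^Q)$. Interpolation gives

$$\|g\|_k\le C\lambda+C\|G'\|_{H^{s-1}(\mathbb R)}. \tag{8}$$

All observed categories are reproduced if $|\tau-g|(x_i)<M(x_i)/2$ and $\sigma|e_i|<M(x_i)/2$ for every $i$. Hence (G2) gives

$$D_n(\lambda b)\le\tfrac12\|g\|_k^2-\log P_\tau\big(|\tau(x_i)|<\tfrac12M(x_i)\ \forall i\big)+\sum_i\Psi\Big(\frac{M(x_i)}{2\sigma}\Big). \tag{9}$$

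The last sum is absent when $\sigma=0$. We shall also use $\|\psi(\cdot/y)\|_{H^{s-1}}\le Cy^{3/2-s}$ for $0<y\le1$.

*Step 2: $s>3/2$.* Suppose first that $\lambda\le\lambda_n$. Take $N=N_n(\lambda)$, $h=\ell^\nu/A$ and $G'=t_0A\psi(\cdot/w)$. Then $|G|\le\lambda t_0$, and (5) and (8) give $\|g\|_k^2\le CN$. Also $nh\le N$. By (5), $h\le\ell$ and

$$M\ge c\min(At,\lambda)\ge c'm(t).$$

Lemma 2 bounds the expectation of the second term in (9) by $CN$. By (7) and the integrability of $\Psi$, the third term has expectation at most

$$Cn\sigma/A+n\Psi(c\lambda/\sigma)\le CN+n\Psi(c\log n)\le C'N.$$

If $\lambda>\lambda_n$, take $G=0$, so that $M=\lambda t$. Use the values of $N,A,h$ belonging to $\lambda_n$, for which $A=\lambda_n$. The same bounds give $ED_n(\lambda b)\le C\lambda^2$.

*Step 3: $s\le3/2$.* Take $N=N_n(1)$ and $h=\varepsilon(N,1)$. Here $\ell=1/N$ and $s=\nu+1$. With $w_i=2^i\ell$, let

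$$G_0'=c\sum_{i\ge0:\,w_i\le1}w_i^{\nu-1}\psi(\cdot/w_i).$$

For small $c$ we have $|G_0|\le t_0/2$. Moreover $\|G_0'\|_{H^{s-1}}\le C\sum_iw_i^{-1/2}\le C\sqrt N$, and $G_0(t)\ge c'\min(\ell^{\nu-1}t,t^\nu)$ on $[0,1]$. If $\nu<1/2$, then $h=\ell$, and $G=G_0$ gives $M\ge cm(t)$.

If $\nu=1/2$, take $G=G_0+G_1$, where $J=\lceil\frac14\log_2N\rceil$ and

$$G_1'=\frac{\sqrt{N\log N}}J\sum_{i=0}^{J-1}\psi(\cdot/w_i).$$

The Fourier transform of the sum is at most $C\min(1,|\xi|^{-1},N\xi^{-2})$. Its squared $H^{1/2}$ norm is therefore $O(\log N)$, and $\|G_1'\|_{H^{1/2}}^2\le CN$. Also $\sup|G_1|\to0$, and $G_1(t)\ge c\ell^{1/2}\min(1,t/h)$. Thus $M\ge cm(t)$ again.

In both cases, (8), (9) and Lemma 2 finish the proof. ∎

## Appendix C. Prior probability of a small error

Only (C1)–(C3) are assumed in this appendix.

**Lemma 4.** *Let $\mu'$ be a probability measure on $\mathcal X$ that gives every cube of side $\rho$ mass at most $\rho^d/\alpha$. With constants depending on $\mu'$ only through $\alpha$,*

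$$P\Big(\sup_{y\in\mathbb R}\mu'\{|\tau-y|\le\ell^\nu\}\ge\frac1{4r}\Big)\le Ce^{-cN}.$$

*Proof.* Cover $\mathcal X$ by a grid of cubes of side $\rho=K_0\ell\le1$, where $K_0$ is a large constant. Divide the cubes into $2^Q$ classes by the parity of their coordinates.

Within one class, take rescaled translates $\phi_I$ of a smooth bump, with disjoint supports and $\phi_I=1$ on $I$. Interpolating between the $L^2$ and $H^q$ norms gives

$$\Big\|\sum_Ic_I\phi_I\Big\|_k^2\le C_1^2\rho^{-2\nu}\sum_Ic_I^2.$$

By duality, $k(x,x')-C_1^{-2}\rho^{2\nu}\sum_I\phi_I(x)\phi_I(x')$ is a covariance kernel. So $\tau$ has the law of $\tau'+C_1^{-1}\rho^\nu\sum_I\xi_I\phi_I$, with independent standard normal $\xi_I$ that are independent of $\tau'$.

Fix $y$ and condition on $\tau'$. The variables $Z_I=\mu'(I\cap\{|\tau-y|\le2\ell^\nu\})$ in this class are independent and lie in $[0,\mu'(I)]$. Their means are at most $CK_0^{-\nu}\mu'(I)\le\mu'(I)/(8r)$.

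Since $\sum_I\mu'(I)^2\le C/N$, Hoeffding's inequality shows that their sum exceeds its conditional mean by $2^{-Q}/(8r)$ or more with probability at most $e^{-cN}$. Adding over the classes,

$$P\big(\mu'\{|\tau-y|\le2\ell^\nu\}\ge1/(4r)\big)\le2^Qe^{-cN}.$$

By (G3), $P(\|\tau\|_\infty>N)\le Ce^{-cN^2}$. A union bound over the polynomially many $y\in\ell^\nu\mathbb Z\cap[-N-2,N+2]$ completes the proof. ∎

For $s>3/2$, let $\mathcal T(y)$ be the set of threshold vectors with at least one gap $b_{j+1}-b_j\le y$. For $s\le3/2$, let it be the set of all threshold vectors.

**Lemma 5.** *Fix $B>0$. There are constants $c_1,c,C>0$ such that, for all large $N$,*

$$P\Big(\inf_{b\in\mathcal T(B\lambda)}L_b(\tau)<c_1\varepsilon(N,\lambda)\Big)\le Ce^{-cN}.$$

*For $s>3/2$ this holds uniformly in $1\le\lambda\le\sqrt N$ and $\sigma\in[0,1]$. For $s\le3/2$ it holds with $\lambda=1$ and $\sigma=0$.*

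*Proof.* Fix a middle category $S=\{z_0=j\}$. When $s>3/2$, a union bound over $j$ lets us consider only thresholds with $b_{j+1}-b_j\le B\lambda$.

Write $\varepsilon=\varepsilon(N,\lambda)$. For a small constant $\eta$, set $K=\lceil1/(\eta\varepsilon)\rceil$ and $h=1/K$, so that $\eta\varepsilon/2\le h\le\eta\varepsilon$. The constants in Steps 1–3 do not depend on $\eta$.

*Step 1: chains crossing the boundary.* In some coordinate direction, a set of lines of positive measure meets both $S$ and its complement in positive length. Otherwise $1_S$ would be almost everywhere independent of each coordinate, hence constant, contrary to (C3). Call this the first direction.

Put $F(u')=\int_0^11_S(y,u')\,dy$. Choose $\alpha>0$ with $|\{2\alpha\le F\le1-2\alpha\}|\ge2\alpha$.

For $u=(u_1,u')\in[0,h)\times[0,1]^d$, the *chain* of $u$ consists of the points $(u_1+ih,u')$, $0\le i<K$. Let $F_h(u)$ be the proportion of these points in $S$. Approximating $1_S$ in $L^1$ by continuous functions shows that

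$$h^{-1}\int|F_h(u)-F(u')|\,du\to0\qquad(h\to0).$$

Hence $\{\alpha\le F_h\le1-\alpha\}$ has measure at least $\alpha h$ for small $h$. Let $\mu$ be the uniform law on this set. Its $u'$-marginal has density at most $1/\alpha$.

*Step 2: a linear functional on each chain.* On each such chain we select adjacent points $x(u)$ and $x^+(u)$, exactly one of which lies in $S$. Write $\Delta_uf=f(x^+(u))-f(x(u))$. If $s\le3/2$, take the first such pair and set $\pi_u=\Delta_u$.

If $s>3/2$, the selection needs more care. Put $n_w=\lfloor w/h\rfloor\le K$. This number is large, because $h/w\le\eta\delta/\lambda\le2\eta$. The chain is covered by at most $2K/n_w$ blocks of $n_w$ consecutive points, so some block has at least $\alpha n_w/2$ points of $S$. If that block lies entirely in $S$, slide it until it first contains a point outside $S$.

The resulting block contains a pair as above. It also contains $q+1$ points of $S$ at mutual distances at least $cw$. Let $\mathcal P_uf$ be the polynomial of degree $q$ along the line that interpolates $f$ at these points, and set

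$$\pi_uf=\Delta_uf-\Delta_u\mathcal P_uf.$$

The separation of the nodes implies

$$|\Delta_u\mathcal P_uf|\le C(h/w)\operatorname{osc}(f;\text{nodes}), \tag{10}$$

where $\operatorname{osc}$ is the largest difference between two values.

Thus $|\pi_uf|$ is bounded both by $C\sup|f|$ and by $Ch\sup|\partial_1f|$, with suprema over the segment spanned by the block. Also, $\pi_u$ annihilates polynomials of degree $q$. Apply these bounds to $e^{i\xi\cdot x}$ and to its Taylor remainder along the line. This gives

$$|\hat\pi_u(\xi)|\le C\,W(\xi_1),\qquad W(y)=\min\{1,\ h|y|\min(1,w|y|)^q\}. \tag{11}$$

For $s\le3/2$ the same bound holds with $W(y)=\min(1,h|y|)$. All selections depend only on which points of the chain lie in $S$, so they are measurable.

*Step 3: concentration.* Define the seminorm $T(f)=\{\int(\pi_uf)^2\mu(du)\}^{1/2}$. If $\nu<1$, put $\theta=\nu$. Otherwise choose $\theta<1$ so close to one that $\nu(1-\theta)/d\le\theta/(2s-1)$.

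In all cases $\varepsilon^\theta\le\delta$. For $s>3/2$ this follows from $\delta^{\theta-1}\le\ell^{-\nu(1-\theta)}\le A^\theta$, using (5). For $s\le3/2$ it follows from $\varepsilon\le\ell$.

Integrating out the other $d$ frequencies in (4) gives

$$ET(\tau)^2\le C\int_{\mathbb R}\min(1,h|y|)^2(1+|y|)^{-2\nu-1}dy\le Ch^{2\theta}\le C\eta^{2\theta}\delta^2.$$

So $ET(\tau)\le\delta/12$ for small $\eta$.

Next put $\Omega=\int W(y)^2(1+y^2)^{-s}dy$. For $f\in H^s(\mathbb R^Q)$, (11) and the Cauchy–Schwarz inequality on each line give $(\pi_uf)^2\le C\Omega\|f(\cdot,u')\|_{H^s(\mathbb R)}^2$. Integrating against the bounded $u'$-marginal yields $T_*^2\le C\Omega$. Direct integration gives

$$\Omega\le C\begin{cases}h^2w^{2s-3},&s>3/2,\\ h^2\{1+\log(1/h)\},&s=3/2,\\ h^{2s-1},&s<3/2.\end{cases}$$

Each expression is at most $C\delta^2/N$, by (5) and the definition of $\varepsilon$. Therefore (G3) gives

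$$P(T(\tau)\ge\delta/6)\le e^{-cN}. \tag{12}$$

*Step 4: consequences of a small error.* Suppose $L_b(f)<c_1\varepsilon$. Call $x$ *bad* if

$$f(x)\notin(b_{z_0(x)}+\sigma,\ b_{z_0(x)+1}-\sigma].$$

At a bad point, a wrong category has probability at least $P(e>1)$. For small $c_1$, the bad set therefore has measure at most $\alpha h/4$. The chains partition the cube up to a null set, so those containing a bad point have $\mu$-measure at most $1/4$.

The law $\mu'$ of $x(u)$ satisfies the hypothesis of Lemma 4. Suppose $f$ lies outside the event in that lemma. Then the chains for which $f(x(u))$ is within $\ell^\nu$ of a threshold have $\mu$-measure at most $1/4$.

The remaining chains have $\mu$-measure at least $1/2$. On each of them, a threshold separates $f(x(u))$ from $f(x^+(u))$. Hence $|\Delta_uf|\ge\max(\ell^\nu,\sigma)\ge\delta/2$.

If $s>3/2$, the values of $f$ at the nodes lie in $(b_j,b_{j+1}]$. By (10), for small $\eta$,

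$$|\Delta_u\mathcal P_uf|\le CB\lambda h/w\le CB\eta\delta\le\delta/4.$$

In either case $|\pi_uf|\ge\delta/4$ on these chains, so $T(f)\ge\delta/6$. Neither $T$ nor $\mu'$ depends on $b$. Lemma 4 and (12) now prove the claim. ∎

**Lemma 6.** *For every continuous $f$ and every $y>0$,*

$$E\sup_b\big[\Lambda_b(f)\,1\{L_b(f)\ge y\}\big]\le2r\,e^{-ny/(2r)}.$$

*Proof.* The function $1-p_b(z_0(x)\mid f(x))$ is a sum of at most $2r$ terms of the forms

$$1\{z_0(x)=j\}P(f(x)+\sigma e\le b_j),\qquad 1\{z_0(x)=j\}P(f(x)+\sigma e>b_{j+1}).$$

Each term is monotone in a single threshold. For each term, let $u_*$ be its pointwise infimum over the threshold values at which its $\mathcal U$-integral is at least $y/(2r)$. Omit the term if there are no such values. By monotonicity and dominated convergence, $\int u_*\,d\mathcal U\ge y/(2r)$.

If $L_b(f)\ge y$, then $\Lambda_b(f)\le\prod_i\{1-u_*(x_i)\}$ for one of these functions. Each such product has expectation at most $e^{-ny/(2r)}$. ∎

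## Appendix D. Proofs of the theorems

We first record two bounds. Let $1\le\lambda\le\lambda_n$ if $s>3/2$, and let $\lambda=1$ otherwise. Apply Lemma 5 with $N=N_n(\lambda)$, and integrate Lemma 6 over the prior with $y=c_1N/n$. This gives

$$E\sup_{b\in\mathcal T(B\lambda)}p_n(b)\le Ce^{-cN_n(\lambda)}. \tag{13}$$

Next let $\mathcal E_n$ be the event that both categories $0$ and $r-1$ are observed. Then $P(\mathcal E_n^c)\le2e^{-cn}$. To reproduce these two observations, a centred Gaussian difference of bounded variance must exceed $b_{r-1}-b_1$. Thus, on $\mathcal E_n$,

$$D_n(b)\ge c(b_{r-1}-b_1)^2\quad\text{for all }b. \tag{14}$$

*Proof of (3) in Theorem 1.* The upper bound is Lemma 3 together with (6). By (14), $ED_n(\lambda b)\ge c\lambda^2$. This suffices for $\lambda\ge\lambda_n$, since then $N_n(\lambda)\le\lambda^2$.

For $\lambda\le\lambda_n$, use (13) with $B=b_2-b_1$. Jensen's inequality gives $ED_n(\lambda b)\ge cN_n(\lambda)-C$, and $N_n(\lambda)\ge\lambda_n^2\to\infty$. ∎

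*Proof of the divergence and gap statements in Theorem 2.* By (2), $D_n(\hat b)\le D_n(\lambda_nb)+\log2$. Since $\lambda_n\ge\log n$ for large $n$, Lemma 3 applies and gives

$$ED_n(\hat b)\le C\lambda_n^2. \tag{15}$$

Use (13) on $\mathcal T(\lambda_n)$ and (14) on its complement. Since $\lambda_n^2=O(n)$, we obtain $E\sup_bp_n(b)\le Ce^{-c\lambda_n^2}$. Jensen's inequality gives the matching lower bound.

By (14) and (15), every estimated gap is $O_P(\lambda_n)$. For the reverse bound, fix $\kappa\in(0,1)$. Since $\gamma_1<1-1/(2s)$, (6) gives $N_n(\kappa\lambda_n)\ge c\kappa^{-a\gamma_1}\lambda_n^2$. By (13) and Markov's inequality, with probability tending to one,

$$\inf_{b\in\mathcal T(\kappa\lambda_n)}D_n(b)\ge c'\kappa^{-a\gamma_1}\lambda_n^2,$$

where $c'$ does not depend on $\kappa$. Together with (15), this gives

$$\limsup_nP\Big(\min_j(\hat b_{j+1}-\hat b_j)\le\kappa\lambda_n\Big)\le C\kappa^{a\gamma_1}.$$

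Letting $\kappa\to0$ proves the claim. ∎

*Proof of the predictive error statements in Theorems 1 and 2.* We compare prior mass with the marginal likelihood, as in Castillo (2008). Let $(\tilde b,N)$ be $(b,N_n(1))$ for Theorem 1 and $(\hat b,\lambda_n^2)$ for Theorem 2. Let $\Pi_n$ be the posterior under $\tilde b$.

Fix $M>1$ and work on the event $\mathcal E_n\cap\{D_n(\tilde b)\le MN\}$. Its probability is at least $1-C/M-o(1)$.

Integrate Lemma 6 over the prior with $y=2r(M+2)N/n$, and apply Markov's inequality. Outside a further event of probability at most $2re^{-N}$, we have $\Pi_n(L_{\tilde b}\ge y)\le e^{-N}$. Since $N$ grows polynomially in $n$,

$$\bar L_n(\tilde b)\le y+e^{-N}\le C_MN/n.$$

For the lower bound, apply Lemma 5 with $N'=M'N$, where $M'$ is large in terms of $M$. For fixed thresholds, take $\lambda=1$ and $B=b_2-b_1$. For estimated thresholds, take $\lambda=\sqrt{N'}$ and $B=1$; then (14) ensures that $\hat b\in\mathcal T(\lambda)$.

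In both cases $c_1\varepsilon(N',\lambda)\ge c_MN/n$. Therefore

$$\Pi_n(L_{\tilde b}<c_MN/n)\le Ce^{MN-cM'N}\le\tfrac12$$

for large $n$, and so $\bar L_n(\tilde b)\ge c_MN/(2n)$. As $M$ was arbitrary, $\bar L_n(\tilde b)\asymp_PN/n$. ∎

*Proof of Theorem 3.* Lemma 3 and (2) give both upper bounds. For $s\le3/2$, the supremum in (13) is over all threshold vectors. Jensen's inequality therefore gives both lower bounds. ∎
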